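# A One-Estimate Proof of Convergence for the Genetic Algorithm of Yao and Sethares

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The convergence theorem of Yao and Sethares is derived from a single estimate. The setting is a nonterminating genetic algorithm on binary strings of fixed length, with a fixed error function, survival of the best string, and bitwise mutation with probability in (0, 1/2]. The estimate gives their bound on the expected error, with a constant at least as good as theirs. If some string has zero error, the same bound gives convergence in probability to zero.**

## I. Introduction

Yao and Sethares [1] use a genetic algorithm (GA) to estimate the parameters of nonlinear filters. Their main result [1, Theorem 3.1] assumes that some chromosome fits the data exactly, and it has two conclusions. The first bounds the expected error in terms of the number of chromosomes that would improve on the current best. The second is that the error converges in probability to zero. This paper proves both from one estimate. As in [1], the error function is fixed, the best chromosome survives, bits mutate independently with a small positive probability (at most 1/2 suffices), and the run is never stopped.

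The proof in [1] computes the probability of each crossover outcome. It then expands a conditional expectation over parents, splice points, and mutation patterns, and averages over all sets of parents. Its last step asserts that an improving chromosome exists in every generation, which is false once an optimum has been found.

The second conclusion has many other proofs. Markov chains are used in [2] and [3], and geometric bounds on the expected error are studied in [4]. The simplest proof we know of is the *hitting argument*: whatever the past, each generation produces an optimum with probability at least some $p>0$, so $g$ consecutive failures have probability at most $(1-p)^g$. It appears in [5], in [6, Sec. 4.3.1], and in the recent survey [7]. However, it follows only the optimum, and this is not enough to give the first conclusion with the constant of [1] (see Example 4.1). The shortest proof of the whole theorem that we can assemble from this literature thus has two separate parts, the enumeration in [1] and the hitting argument.

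The proof below needs neither part. The number of mutation patterns that turn a string into an improvement is the same for every string, so parents and crossover need not be analyzed. Moreover, the second conclusion already follows from the first, because the terms of a convergent series tend to zero. The simplification claimed is for the theorem as a whole. For the second conclusion alone, the hitting argument is just as short.

The tools are not new. The smallest error gap, the least likely mutation pattern, and the summation of expected decreases all occur in [1]. Such summation also underlies drift analysis [8]. Counting improving mutations is routine in the fitness-level method [9], and the volume of the improving set is used to measure progress in [10]. Deducing convergence from summable decreases is a standard device in stochastic approximation [11]. No result from these papers is assumed.

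Section II describes the problem and the algorithms, and Section III gives the proof. Section IV examines the constant through two examples, and Section V concludes.

## II. The Estimation Problem and the GA

### A. Problem Statement

The $h$ parameters of a filter are encoded with $B_1,\dots,B_h$ bits. A *chromosome* is the concatenated string $x\in\{0,1\}^B$, where $B=B_1+\cdots+B_h$. On a fixed data record $y(1),\dots,y(d)$, its error is

$$e(x)=\frac1d\sum_{k=1}^{d}\bigl(y(k)-\hat y_x(k)\bigr)^2, \tag{2.1}$$

where $\hat y_x$ is the output of the filter encoded by $x$. The form of (2.1) plays no role, and $e$ may be any fixed function from $\{0,1\}^B$ to $[0,\infty)$.

*Ideal matching* in [1] means that the true parameters are encoded exactly. We use the term for its only relevant consequence, that $e(x^*)=0$ for some $x^*$.

Let $\tilde\alpha>0$ be the smallest positive difference between two of the finitely many values of $e$. (If $e$ is constant, put $\tilde\alpha=1$.) Let $e^i_{\min}$ be the least error in generation $i$, and let

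$$\theta_i=\#\{x\in\{0,1\}^B: e(x)<e^i_{\min}\}. \tag{2.2}$$

### B. Operators of the GA

*1) Initialization:* Generation 0 consists of $N$ chromosomes, drawn from any distribution.

*2) Selection:* The best $D$ chromosomes become parents. The best $\rho D$ parents are copied into the next generation, where $1\le\rho D<N$.

*3) Mating:* Crossover of randomly paired parents supplies a string for each of the other $N-\rho D$ places.

*4) Mutation:* Each such string $z$ becomes the child $z\oplus M$, where $\oplus$ is bitwise addition modulo 2. The pattern $M$ is drawn independently of everything before it. Its bits are independent, and each equals 1 with probability $P_m$. We assume $0<P_m\le 1/2$, as the proof in [1] also requires; see [1, (3.12)].

*5) Reencoding:* The two one's complement codes for a zero parameter may then be interchanged. This changes no error.

*6) Extinction and Immigration:* When the parents coincide or the error stagnates, all chromosomes but the best are replaced by fresh uniformly random strings. The survivor and the best $D-1$ immigrants then serve as the parents.

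### C. The Two Algorithms

After initialization, GA1 repeats operations 2)–5). GA2 also uses operation 6). Since the theorem concerns arbitrarily late generations, no stopping rule is applied.

## III. Convergence of the GA

*Theorem 3.1:* For GA1 under the assumptions of Section II, let $c=\tilde\alpha P_m^B>0$. Then

$$E(e^g_{\min})\le E(e^0_{\min})-c\sum_{i=0}^{g-1}E(\theta_i)\qquad\forall g\ge1. \tag{3.1}$$

If ideal matching holds, then also

$$P(e^g_{\min}\ge\tilde\alpha)\to0\quad\text{as}\quad g\to\infty. \tag{3.2}$$

*Proof:* Let $z\oplus M$ be the first child of generation $i+1$. The minimum error never rises, since the best chromosome survives, and it falls by at least $\tilde\alpha$ if this child has error below $e^i_{\min}$. As $M$ is independent of $(z,e^i_{\min})$,

$$
\begin{aligned}
E(e^i_{\min}-e^{i+1}_{\min})
&\ge\tilde\alpha\sum_{u\in\{0,1\}^B}P(M=u)\,P\bigl(e(z\oplus u)<e^i_{\min}\bigr)\\
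&\ge c\,E(\theta_i).
\end{aligned}
\tag{3.3}
$$

The second inequality holds because $P(M=u)\ge P_m^B$ and, $u\mapsto z\oplus u$ being a bijection, exactly $\theta_i$ of the events $\{e(z\oplus u)<e^i_{\min}\}$ occur.

Summing (3.3) over $i<g$ gives (3.1). Since errors are nonnegative, (3.1) shows that $\sum_i E(\theta_i)$ converges. Under ideal matching, $e^g_{\min}\ge\tilde\alpha$ implies $\theta_g\ge1$, so $P(e^g_{\min}\ge\tilde\alpha)\le E(\theta_g)\to0$. □

This is the theorem of [1] at full strength. The constant obtained there is $c/K$, where

$$K=D(D-1)\prod_{j=1}^h2(B_j-1)$$

is the number of crossover outcomes counted in [1]. Thus (3.1) improves that constant by the factor $K$. One might instead read the $\theta_i$ of [1] as counting a chromosome once for every crossover outcome from which mutation can produce it. That count is $K\theta_i$, and (3.1) is then exactly the inequality of [1].

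The extension to GA2 [1, Corollary 3.1] requires no splitting of the run at the extinction times.

*Corollary 3.1:* Under the same assumptions, Theorem 3.1 holds for GA2 with the same constant.

*Proof:* Extinction keeps the best chromosome, and the next generation still contains a child with a fresh mutation pattern. Nothing was assumed above about the distribution of $z$, so the proof applies unchanged. □

The numbered listing of GA2 in [1] can also be read as making the survivor and the immigrants a generation of their own. The corollary holds under this convention too. Whether extinction follows generation $i$ is determined by the run up to the selection of that generation's parents, so (3.3) can be proved separately on this event and on its complement. On the extinction event, take $z=0$ and let $M$ be the first immigrant, which takes each value with probability $2^{-B}\ge P_m^B$.

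The geometric rate of the hitting argument is also contained in (3.3). Assume ideal matching and put $q_i=P(e^i_{\min}>0)$. The derivation of (3.3) remains valid when errors are measured by the indicator of $\{e>0\}$, whose gap is 1. It then gives $q_i-q_{i+1}\ge P_m^Bq_i$, and hence $q_g\le(1-P_m^B)^g$.

## IV. Examples

Neither example is needed for the proof. Throughout, $p=P_m^B$.

*Example 4.1: (Following Only the Optimum)* Let $B\ge2$. Let $e$ equal 0 at one string, 2 at another, and 1 elsewhere, so that $\tilde\alpha=1$. Consider a search that starts at the string of error 2. At each step it moves to the optimum with probability $p$ and otherwise stays where it is. This search has every property that the hitting argument uses.

Here $\theta_0=2^B-1$, and the expected decrease in the first step is $2p$. Any constant for which (3.1) holds is therefore at most $2p/(2^B-1)$. For four parameters of 13 bits each, this is less than $5\times10^{-16}p$. With $D=60$, the constant $p/K$ of [1] exceeds $8\times10^{-10}p$. The premises of the hitting argument thus do not imply the bound of [1]. □

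*Example 4.2: (Equality)* Let $e$ equal 0 at $x^*$ and 1 elsewhere. Run GA1 with one child per generation, starting from $N$ copies of the bitwise complement of $x^*$. Crossover returns this same string, so the first child is optimal exactly when all its bits mutate. Hence

$$\tilde\alpha=1,\qquad \theta_0=1,\qquad e^0_{\min}=1,\qquad E(e^1_{\min})=1-p,$$

and (3.1) is an equality at $g=1$. In the generality of Section II, the factor $P_m^B$ in $c$ cannot be increased. □

## V. Concluding Remarks

Both conclusions of the Yao–Sethares theorem follow from (3.3), which uses only the survival of the best chromosome and the mutation of one child. The theorem therefore holds for any rule of parent choice and crossover that retains these two features. For the same reason, it gives no evidence that crossover or immigration speeds up the search. It also concerns only the error, and convergence of the parameter estimates requires an identifiability assumption in addition.
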